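\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Dsch}{\Delta_{\rm sch}}
\newcommand{\Dsel}{\Delta_{\rm sel}}
\allowdisplaybreaks

\begin{document}
\title{A Source Coding Theorem for Timely Updates\\ over a Noiseless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider i.i.d.\ updates from a known finite pmf which arrive as a Poisson process and are conveyed over a noiseless channel at one bit per slot. We study the minimum average age $\Delta^*$ over \emph{all} causal codes, which may store, mix and abandon updates and may signal through timing. Let $\Dsch$ be the minimum age of a preemptive single-server queue in which the $k$th most probable value is a job of size $\max\{1,\lceil\log k\rceil\}$. We prove that
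$\Dsch-O(\log^2\Dsch)\le\Delta^*\le\Dsch+O(\sqrt{\Dsch\log\Dsch})$
as $\Dsch$ grows, uniformly over all pmfs and arrival rates. Thus, no code does asymptotically better than selecting and scheduling updates. When the smallest job sizes that occur with non-negligible frequency are concentrated, we obtain $\Delta^*$ in closed form up to an explicit error. For blocks of $m$ i.i.d.\ letters with entropy $H$ and varentropy $V>0$, at a fixed arrival rate, this error is $O(\log^2m)$, and the leading terms of $\Delta^*$ are $\frac32(mH-\sqrt{mV\ln m})$. The highest $k$ selective encoding of Bastopcu, Buyukates and Ulukus attains both terms, and we find its asymptotic excess age exactly. For general pmfs, its worst-case asymptotic ratio to $\Delta^*$ lies between $1.51$ and $2.5$.
\end{abstract}

\section{Introduction}
The age of information at a receiver is the time elapsed since the generation of the update that it currently holds \cite{Kaul}. When updates are sent over a link of finite rate, the time needed to deliver one is set by the source code. The basic question of timely source coding is then the one that Shannon's theorem answers for rate: given the source, what is the best that any code can do?

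In this work, we study this question for one transmitter, one receiver and an i.i.d.\ source. Our starting point is an observation of Bastopcu, Buyukates and Ulukus \cite{BBU,BBUj}: the age can be reduced by encoding only the $k$ most probable realizations and dropping the others. This \emph{highest $k$ selective encoding} shows that the entropy of the source is not the cost of an update, since the transmitter can wait for a value that is cheap to describe. It also suggests that a more elaborate transmitter might gain much more. For example, it could send combinations of several candidate updates and decide later which one to reveal.

The closest references are \cite{BBU,BBUj,MPT,ZY,ZYS,NTN}. References \cite{BBU,BBUj} optimize real codeword lengths for a given $k$ and choose $k$ numerically. Reference \cite{MPT} finds the best memoryless prefix code up to a constant gap, and explicitly leaves encoders with memory aside. References \cite{ZY,ZYS} design codes for a queue that delivers every symbol. Each of these works optimizes within a fixed architecture. Reference \cite{NTN} formulates the problem for general encoders over an erasure channel, solves it when a source symbol fits in one channel use, and otherwise studies block codes. Another line of work schedules and preempts updates whose sizes or service times are given \cite{WFY,LHLJ,SV,LIU}. There it is an assumption that each unit of service goes to a single update. We know of no earlier converse that identifies the optimal age of a general pmf over all causal codes, even to first order.

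We show that this scheduling assumption loses almost nothing. Every causal code can be converted into a causal schedule, in which the $k$th most probable value needs about $\log k$ slots, at a polylogarithmic cost in age. The conversion splits the received information among the past arrivals by the chain rule, and always serves the arrival whose service lags furthest behind its share. We use the standard change of measure bounds for information densities \cite{Han}. The length $\log k$ is that of optimal one-to-one codes \cite{KV}. The idea that serving the longest queue loses only a logarithmic factor comes from online switching \cite{BFLN,DZ}; we need a version in which the inputs can be negative.

Together with a matching construction, this gives a coding theorem for every pmf and arrival rate (Theorem~\ref{thm:main}). We then solve the scheduling problem, up to a small error, under a concentration condition (Theorem~\ref{thm:closed}). Lastly, we compare highest $k$ selective encoding with the best causal code, for arbitrary pmfs (Theorem~\ref{thm:factor}) and for long memoryless blocks (Theorem~\ref{thm:block}).

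\section{System Model and Problem Formulation}
The source takes values in $\{1,\ldots,n\}$ with probabilities $p_1\ge\cdots\ge p_n>0$, so a value $X$ is identified with its rank. We write $q_k=\Pp(X\le k)$ for real $k$. Updates carry i.i.d.\ values and arrive as a Poisson process of rate $\lambda$. Let $A_t$ be the set of values that arrive in $(t-1,t]$. Throughout, $\log$ is to base $2$, $u^+=\max\{u,0\}$ and $u^-=(-u)^+$. The constants in $O(\cdot)$ are absolute, except in Theorem~\ref{thm:block}.

The channel carries one bit in each slot and has no idle symbol. A clock is needed in a converse, because an unrestricted real starting time could carry any amount of information. A \emph{causal code} sends in slot $t$ a bit $B_t$ that is an arbitrary function of $A_1,\ldots,A_t$. The receiver outputs $\hat X_t$, an arbitrary function of $B^t=(B_1,\ldots,B_t)$. Both may use common randomness. (Exact arrival times and multiplicities can be simulated from $A_t$ with this randomness, so knowing them does not help.) The age is
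\begin{align}
\Delta(t)=t-U(t),\qquad U(t)=\max\{s\le t:\hat X_t\in A_s\},
\end{align}
where $\max\emptyset=0$. Measuring age in continuous time would change it by at most a constant. Our aim is to find
\begin{align}
\Delta^*=\inf_{\text{causal codes}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\Delta(t)]. \label{opt}
\end{align}
This definition asks for no time stamp and even rewards lucky guesses, which strengthens the converse. The codes that we construct are deterministic and \emph{stamped}: the receiver recovers values and their arrival slots without error, and outputs the newest. For these codes we bound the age computed from the stamp, which is at least $\Delta(t)$. Hence, our results hold under both conventions.

Next, we define a queue. Let $M_t=\min A_t$. Job $t$ arrives in slot $t$ and has size
\begin{align}
S_t=\max\{1,\lceil\log M_t\rceil\},
\end{align}
with $S_t=\infty$ (no job) if $A_t$ is empty. The sizes are i.i.d., and $M_t-1$ can be written in $S_t$ bits. For integers $z\ge1$,
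\begin{align}
\Pp(S_t>z)=\exp(-\Lambda(z)),\qquad \Lambda(z)=\lambda q_{2^z}.
\end{align}
A \emph{scheduler} knows $S_1,\ldots,S_t$ in slot $t$, may randomize, and gives one unit of service to at most one job $s\le t$. Interrupted jobs can be resumed. For a scheduler, $U(t)$ is the largest index of a job completed by the end of slot $t$. We denote by $\Dsch$ the infimum in (\ref{opt}) taken over schedulers.

Finally, let $L$ be the codeword length of $X$ given $X\le k$, and let $a=1/(\lambda q_k)$. By \cite[Thm.~1]{BBU}, the age of highest $k$ selective encoding in the continuous-time model of that paper is
\begin{align}
a+\E[L]+\frac{\E[L^2]}{2(\E[L]+a)}
=\frac32\E[L]+\frac a2+\frac{{\rm Var}(L)+a^2}{2(\E[L]+a)}. \label{sel}
\end{align}
We denote by $\Dsel$ the infimum of (\ref{sel}) over $k$ and over real lengths that satisfy the Kraft inequality.

\section{Average Age Analysis for Arbitrary Causal Codes}
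The following theorem reduces the coding problem to the scheduling problem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every pmf and every $\lambda>0$,
\begin{align}
-C\log^2(\Dsch+2)\le\Delta^*-\Dsch\le C\sqrt{(\Dsch+2)\log(\Dsch+2)}.
\end{align}
The same holds if the numbers of arrivals in the slots are i.i.d.\ with any law not concentrated at zero, independently of the values.
\end{theorem}

The last statement covers the model of \cite{MPT}, which has one arrival per slot.

\subsection{Preliminaries}
Let $N$ be the least integer $z\ge2$ with $\Pp(S_1\le z)\ge1/z$. Then $\Pp(S_1<N)\le1/(N-1)$. Under any scheduler and for $t\ge d$, the event $\Delta(t)<d$ requires $S_{t+1-z}\le z$ for some $1\le z\le d$. Thus,
\begin{align}
\Pp(\Delta(t)\ge d)\ge\prod_{z=1}^d\Pp(S_1>z). \label{tail}
\end{align}
For $d<N$ this is at least $1-d/(N-1)$. Summing over $d$ gives $\Dsch\ge N/2-1$.

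A \emph{reset} waits for the next job of size at most $N$ and delivers it in the following $N$ slots. A code does this by sending zeros while waiting, then a one, and then $N$ bits. A reset ends with age $N$, and its duration $W$ satisfies $W\ge N$ and $\E[W^2]=O(N^2)$. Repeating resets shows that $\Delta^*$ and $\Dsch$ are $O(N)$. It therefore suffices to prove Theorem~\ref{thm:main} for large $N$, with errors $O(\log^2N)$ and $O(\sqrt{N\log N})$.

A \emph{frame} is a run of a code or a scheduler for finitely many slots, starting from age $0$. Its area $Q$ is the sum of its ages.

\begin{lemma}\label{lem:frame}
Let $\Delta^\circ$ stand for $\Delta^*$ in the case of codes and for $\Dsch$ in the case of schedulers.

(i) For every $T$ there is a deterministic frame of length $T$ with $\E[Q]\le T\Delta^\circ$.

(ii) Consider a stamped code run for a fixed number $T'$ of slots, or a scheduler run until a bounded stopping time $T'$. If $T'\ge N^3$ and $\E[Q]\le\bar\Delta\,\E[T']$ with $\bar\Delta=O(N)$, then $\Delta^\circ\le\bar\Delta+O(1)$.
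\end{lemma}
\begin{Proof}
(i) Take any policy and the slots $jT+1,\ldots,(j+1)T$. Fix the randomness and all earlier arrivals, and treat service to earlier jobs as idling. What remains is a deterministic frame whose age is $\min\{\Delta(t),t-jT\}$. There are finitely many deterministic frames, and the best of them has the claimed property.

(ii) Alternate resets with independent copies of the frame. Within a frame, the age grows by at most one per slot. Hence, the number of slots before its first delivery and its final age are both at most $\sqrt{2Q}$. The true age exceeds the age of the frame by at most $N$ before the first delivery, and equals it afterwards. The true area of a frame and the next reset is thus at most
\[
Q+N\sqrt{2Q}+W\big(N+\sqrt{2Q}+W\big),
\]
where $W$ is independent of $Q$. Its mean is at most $\bar\Delta\E[T']+O(N\sqrt{N\E[T']}+N^2)=(\bar\Delta+O(1))\E[T']$. The renewal reward theorem completes the proof.
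\end{Proof}

The next lemma is the reason why the logarithm of the rank is the right job size.

\begin{lemma}\label{lem:rank}
For every value $x$, we have $\E[M_t;\,x\in A_t]\le1$.
\end{lemma}
\begin{Proof}
The expectation equals $\sum_{j=1}^x\Pp(M_t\ge j,\ x\in A_t)$. Given $r$ arrivals in the slot, the $j$th term is $(1-q_{j-1})^r-(1-q_{j-1}-p_x)^r$. Replacing $p_x$ by $p_j\ge p_x$ does not decrease it, and turns it into the conditional probability of $M_t=j$. These probabilities sum to at most one.
\end{Proof}

\subsection{From a Code to a Schedule}
Fix a deterministic code on $T=N^3$ slots. Let $P_s$ be the conditional law of the transmitted bits given $A_1,\ldots,A_s$. For $1\le s\le T$ and $0\le t\le T$, define
\begin{align}
w_s(t)=\log\frac{P_s(B^t)}{P_{s-1}(B^t)}.
\end{align}
This is the information about slot $s$ in the first $t$ bits, given the earlier slots. It is a function of $A_1,\ldots,A_t$ and vanishes for $t<s$. It can decrease, and it can grow by more than one in a slot. However, up to a logarithmic error it behaves like accumulated service.

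\begin{lemma}\label{lem:info}
Let $\kappa=\lceil\log(3(T+1)^5)\rceil$. On an event $\mathcal G$ of probability at least $1-1/T$, the following hold for all $0\le r<s\le T$ and $0\le u<t\le T$:
\begin{align}
\sum_{i=1}^T\big(w_i(t)-w_i(u)\big)&\le t-u+\kappa, \label{ia}\\
\sum_{i=r+1}^s\big(w_i(t)-w_i(u)\big)&\ge-\kappa, \label{ib}\\
w_s(t)&\ge\log M_s-\kappa\qquad\text{if $s\le t$ and $\hat X_t\in A_s$.} \label{ic}
\end{align}
\end{lemma}
\begin{Proof}
The sum in (\ref{ib}) telescopes to $\log\big(P_s(B^t|B^u)/P_r(B^t|B^u)\big)$. Since $P_T(B^t|B^u)=1$, the sum in (\ref{ia}) is $-\log P_0(B^t|B^u)$. Summing over the continuations of $B^u$ gives
\[
\E\left[\frac1{P_0(B^t|B^u)}\right]\le2^{t-u},\qquad
\E\left[\frac{P_r(B^t|B^u)}{P_s(B^t|B^u)}\,\Big|\,A_1,\ldots,A_s,B^u\right]\le1.
\]
For (\ref{ic}), let $\hat x(b)$ be the output on the string $b\in\{0,1\}^t$. Conditioning on $A_1,\ldots,A_s$, we get
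\[
\E\big[M_s2^{-w_s(t)};\,\hat X_t\in A_s\big]\le\sum_b\E\big[P_{s-1}(b)M_s;\,\hat x(b)\in A_s\big]\le1.
\]
The last step uses Lemma~\ref{lem:rank} and the independence of $P_{s-1}(b)$ and $A_s$. By Markov's inequality, each of the at most $3(T+1)^4$ conditions fails with probability at most $2^{-\kappa}$.
\end{Proof}

We now credit each slot to one index. Let $y_s(t)$ be the number of slots before $t$ credited to $s$, and define the \emph{deficit} $D_s(t)=w_s(t)-y_s(t)$. Slot $t$ is credited to an index $s\le t$ of largest deficit. This rule is causal, and $D_s(t)=0$ for $t<s$.

\begin{lemma}\label{lem:deficit}
On $\mathcal G$, we have $D_s(t)\le12\kappa^2-2\kappa$ for all $s$ and $t$.
\end{lemma}
\begin{Proof}
The complement of a nonempty set $J\subseteq\{1,\ldots,T\}$ consists of at most $|J|+1$ intervals. Subtracting (\ref{ib}) for these intervals from (\ref{ia}) gives
\begin{align}
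\sum_{s\in J}\big(w_s(t)-w_s(u)\big)\le t-u+3\kappa|J|. \label{subset}
\end{align}
Fix $t\ge1$ and let $J_x=\{s:D_s(t)>x\}$. We claim that
\begin{align}
|J_{x+10\kappa}|\le\tfrac12|J_{x-2\kappa}|\qquad\text{for all }x\ge0. \label{halve}
\end{align}
We may assume that $J_x\ne\emptyset$. Let $u\in\{0,\ldots,t-1\}$ be the last time at which all deficits were at most $x$. Each of the slots $u+1,\ldots,t-1$ was credited to an index whose deficit then exceeded $x$. Let $J$ consist of these indices together with $J_x$. The indices in $J$ received at least $t-u-1$ credits between times $u$ and $t$, so (\ref{subset}) yields
\[
\sum_{s\in J}\big(D_s(t)-x\big)\le3\kappa|J|+1\le4\kappa|J|.
\]
If $s\in J\setminus J_x$ was last credited in slot $v<t$, then $v>u$, and (\ref{ib}) gives $D_s(t)\ge D_s(v)-\kappa-1>x-2\kappa$. Hence, $J\subseteq J_{x-2\kappa}$. The numbers $D_s(t)-x+2\kappa$, $s\in J$, are therefore positive and have average at most $6\kappa$. At most half of them exceed $12\kappa$, which proves (\ref{halve}).

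Applying (\ref{halve}) with $x=0,12\kappa,\ldots,12(\kappa-1)\kappa$ gives $|J_{12\kappa^2-2\kappa}|\le T2^{-\kappa}<1$.
\end{Proof}

Put $h=12\kappa^2=O(\log^2N)$, and take $N$ large enough that $h\le N/2$. Say that job $s$ is \emph{released} in the first slot $t\ge s$ at the end of which it has at least $S_s-h$ credits. Let $\tilde U(t)$ be the largest index released by slot $t$, or $0$ if there is none, and let $\tilde Q=\sum_{t\le T}(t-\tilde U(t))$. A released job may still lack $h$ units of service. The next lemma shows that supplying them costs only $O(h)$ in age.

\begin{lemma}\label{lem:pause}
If $\E[\tilde Q]\le\bar\Delta T$ with $\bar\Delta=O(N)$, then $\Dsch\le\bar\Delta+O(h)$.
\end{lemma}
\begin{Proof}
A scheduler can draw $A_t$ from its conditional law given $S_t$, run the code and the crediting rule, and serve the credited job if it is present and unfinished. Call slot $t$ \emph{marked} if $\tilde U(t)>\tilde U(t-1)$. After each marked slot, the scheduler inserts $h$ slots in which it finishes job $\tilde U(t)$ and ignores all arrivals. The decision to ignore a slot precedes its arrivals, so the $T$ retained slots are still i.i.d. Let $Q$ be the area of the resulting frame.

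We split the retained slots into rounds. Put $t_0=0$, and let $t_i$ be the first $t$ with $\tilde U(t)>t_{i-1}$, or $T$ if there is none. Round $i$ is $(t_{i-1},t_i]$. Let it contain $l_i$ slots, $K_i$ marked slots and $\nu_i$ \emph{small} jobs, meaning jobs of size less than $N$. Set $l_0=K_0=\nu_0=0$. For $t_{i-1}<t<t_i$ we have $t-\tilde U(t)\ge t-t_{i-1}$. Thus,
\begin{align}
\E\sum_il_i^2\le2\E[\tilde Q]+T=O(NT). \label{lsq}
\end{align}

For $t$ in round $i\ge2$, we have $\tilde U(t-1)>t_{i-2}$. So for $t$ in any round $i$, the true age in slot $t$ and in the slots inserted after it is at most $t-\tilde U(t-1)+h(K_{i-1}+K_i)$, and $t-\tilde U(t-1)\le l_{i-1}+l_i$. Summing over the retained and the inserted slots,
\begin{align}
Q&\le\tilde Q+T+\sum_i\Big(hl_i(K_{i-1}+K_i)+hK_i\big(l_{i-1}+l_i+hK_{i-1}+hK_i\big)\Big)\nonumber\\
&\le\tilde Q+T+O(h/N)\sum_i\big(l_i^2+N^2K_i^2\big). \label{Qbound}
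\end{align}
The jobs $\tilde U(t)$ at the marked slots of round $i$ are distinct and arrive in round $i-1$ or $i$. Each one that is not small receives at least $N/2$ credits in these two rounds. Hence,
\begin{align}
K_i\le2(l_{i-1}+l_i)/N+\nu_{i-1}+\nu_i. \label{Kbound}
\end{align}

It remains to bound the $\nu_i$, although the rounds depend on the arrivals. Let $\nu(s,t]$ count the small jobs in $(s,t]$, and let $\xi_s=\max_{t\ge s}\big(\nu(s,t]-4(t-s)/N\big)$. A job is small with probability at most $2/N$, so $\exp(\nu(s,t]-4(t-s)/N)$ is a supermartingale in $t$. Thus $\Pp(\xi_s\ge x)\le e^{-x}$, and $\xi_s$ is independent of $S_s$. If $s$ is the first small job of round $i$, then $\nu_i\le1+\xi_s+4l_i/N$. Therefore,
\[
\E\sum_i\nu_i^2\le2\sum_{s=1}^T\E\big[(1+\xi_s)^2;\,S_s<N\big]+\frac{32}{N^2}\E\sum_il_i^2=O(T/N).
\]
With (\ref{lsq})--(\ref{Kbound}), this gives $\E[Q]\le(\bar\Delta+O(h))T$. Lemma~\ref{lem:frame}(ii) completes the proof.
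\end{Proof}

\begin{Proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take the code given by Lemma~\ref{lem:frame}(i). Suppose that $\mathcal G$ holds and $U(t)=s\ge1$. Then (\ref{ic}) and Lemma~\ref{lem:deficit} give $y_s(t)\ge\log M_s+\kappa-h\ge S_s-h$. Hence, $\tilde U(t)\ge U(t)$ for all $t$ on $\mathcal G$. Since $\tilde Q\le T^2$ always, $\E[\tilde Q]\le T(\Delta^*+1)$. Lemma~\ref{lem:pause} gives $\Dsch\le\Delta^*+O(\log^2N)$.
\end{Proof}

\subsection{From a Schedule to a Code}
The difficulty in this direction is that the receiver does not see the arrivals, and so does not know which job a bit belongs to.

\begin{Proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $b=\lceil\sqrt{N\log N}\rceil$ and $T=bN^3$, and take the scheduler given by Lemma~\ref{lem:frame}(i). The code runs for $N^3$ periods of $b+c$ slots, where $c=O(\log N)$ is the length of a header. The \emph{representative} of period $i$ is a smallest job among its first $b$ slots.

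Period $i+1$ begins with a header giving the position of this representative and its size, truncated at $T+1$. With common randomness, both ends draw $b$ fictitious sizes from the law of $(S_1,\ldots,S_b)$ conditioned on this truncated minimum. These form group $i$ of a fictitious input, which is i.i.d.\ with the correct law. Both ends then run the scheduler for its next $b$ slots on this input. Whenever it serves a job of any group $j$, the transmitter sends the next bit of the representative of period $j$. It sends a zero if there is no such bit or the scheduler idles. A completed fictitious job is at least as large as the representative of its group, so that representative has been delivered.

Let $\tilde\Delta(t)$ be the age of the fictitious system, with $\tilde\Delta(t)=0$ for $t\le0$. When period $i$ starts, $i-2$ groups have been processed. The age throughout period $i$ is therefore at most $(b+c)\big(3+\tilde\Delta((i-2)b)/b\big)$. Also, $\tilde\Delta(jb)$ exceeds the average of $\tilde\Delta$ over group $j$ by at most $b$. The expected average age in the frame is thus at most
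\[
(b+c)(4+\Dsch/b)=\Dsch+O(\sqrt{N\log N}).
\]
Some value of the common randomness does at least as well. Fix it and apply Lemma~\ref{lem:frame}(ii).
\end{Proof}

\section{Optimal Code Design under Concentrated Job Sizes}
In this section, we evaluate $\Delta^*$ when jobs of size at most $\ell$ are very rare and jobs of size at most $\ell+R$ are frequent. Define
\begin{align}
\Psi(z)=\lambda\sum_{i=1}^np_i(z-\log i)^+,\qquad
\Gamma=\frac32\int_0^\infty\exp\Big(-\frac92\Psi(z)\Big)dz.
\end{align}

\begin{theorem}\label{thm:closed}
Let the arrivals be Poisson, and suppose that positive integers $\ell$ and $R\le\ell/100$ satisfy
\begin{align}
\Lambda(\ell)\le\ell^{-3},\qquad R\,\Lambda(\ell+R)\ge3\ln\ell. \label{conc}
\end{align}
Then $|\Delta^*-\Gamma|=O(R^2/\ell+\log^2\ell)$.
\end{theorem}

The proof shows that, to first order, each bit of an update costs $3/2$ in age, each slot spent in a buffer costs $1$, and each slot spent waiting for it costs $1/2$. Accordingly, let $\phi(u)=u^-+u^+/2$ and $\bar S_s=\max\{S_s,\ell\}$, and extend the arrivals to all times. If the channel becomes free at time $f$, the \emph{score} of job $s$ is $\frac32\bar S_s+\phi(s-f)$. Put
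\begin{align}
G(f)=\min\Big\{\tfrac32\ell+2R,\ \min_s\big(\tfrac32\bar S_s+\phi(s-f)\big)\Big\},\qquad\theta=\E[G(0)].
\end{align}
Both $G(f)$ and $\theta$ lie in $[\frac32\ell,\frac32\ell+2R]$. Moreover, $G(f)$ depends only on the jobs in $(f-2R,f+4R)$.

\begin{lemma}\label{lem:theta}
$|\theta-\Gamma|=O(1)$.
\end{lemma}
\begin{Proof}
Consider the minimum of $\frac32\log X+\phi(v)$ over all arrivals, where $v$ is the arrival time and $X$ the value. The set $\{v:\phi(v)\le y\}$ has length $3y^+$. So this minimum exceeds $\frac32z$ with probability $\exp(-\frac92\Psi(z))$, and its mean is $\Gamma$. It differs by at most $5/2$ from $G'=\min_s(\frac32S_s+\phi(s))$.

For $y\ge0$, the event $G'>\frac32\ell+2R+y$ excludes jobs of size at most $\ell+R$ from the slots in $[0,R+y]$. By (\ref{conc}),
\[
\E[G']-\theta\le\int_0^\infty e^{-(R+y)\Lambda(\ell+R)}dy\le1.
\]
Conversely, $G(0)\le G'$ unless some job with $\phi(s)\le2\ell$ has size less than $\ell$. This has probability $O(\ell^{-2})$, and $G(0)\le2\ell$.
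\end{Proof}

The next code always delivers the job of least score, although it cannot see that job in advance. It starts on the best job so far, restarts silently when a better one arrives, and only afterwards tells the receiver where the last restart occurred.

\begin{lemma}\label{lem:ach}
$\Delta^*\le\theta+O(R^2/\ell+\log\ell)$.
\end{lemma}
\begin{Proof}
The code works in cycles, the first of which starts after slot $2R$. Consider a cycle that starts after slot $f$. A job is \emph{eligible} if its score is less than $\frac32\ell+2R$. In each slot $t=f+1,\ldots,f+4R$, the \emph{leader} is the eligible job $s<t$ of least score, with ties going to the earliest. The transmitter sends the next bit of the $\bar S_s$-bit word of the leader, starting afresh when the leader changes. It sends a zero if there is no leader.

The final leader $g$ has score $G(f)$ and has been sent without interruption since slot $\max\{f,g\}+1$. The transmitter now sends $g-f$ and $\bar S_g$ in a header of fixed length $c=O(\log\ell)$, and then the rest of the word. The cycle length $Z$ and the final age $\delta$ are
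\[
Z=\bar S_g+(g-f)^++c,\qquad\delta=\bar S_g+(g-f)^-+c,
\]
so $\delta+Z/2=G(f)+3c/2$. If no job is eligible, the header reports a failure and the cycle is padded to length $\ell+c$; in this case we put $\delta=0$. Any job of size at most $\ell+R$ in $[f,f+R)$ is eligible, so a failure has probability at most $\ell^{-3}$.

We have $\ell+c\le Z\le\ell+c+6R$. As $Z>6R$, each cycle inspects only slots later than those inspected before, and the cycles are i.i.d. A failure adds $O(\ell)$ to the age. Hence, the age at the start of a cycle has mean at most $\E[\delta]+O(1)$, and it is independent of the length of that cycle. The average age is thus at most
\[
\E[\delta]+\frac{\E[Z^2]}{2\E[Z]}+O(1)=\E\Big[\delta+\frac Z2\Big]+\frac{{\rm Var}(Z)}{2\E[Z]}+O(1),
\]
which is at most $\theta+O(\log\ell+R^2/\ell)$.
\end{Proof}

For the converse, we must exclude a scheduler that arranges to finish its jobs at times $f$ where $G(f)$ is unusually small. The key point is that it must do half of a job before it can see the arrivals near the finishing time.

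\begin{lemma}\label{lem:conv}
$\Dsch\ge\theta-O(R^2/\ell+1)$.
\end{lemma}
\begin{Proof}
Take the scheduler of Lemma~\ref{lem:frame}(i) with $T=\ell^2$. Let $g_1<\cdots<g_K$ be the jobs whose completion increases $U$, and let $d_1<\cdots<d_K$ be their completion slots. Put $g_0=f_0=0$, $f_{K+1}=T+1$, and
\[
f_j=\max\{f_{j-1},g_j\}+S_{g_j},\qquad r_j=d_j+1-f_j,\qquad 1\le j\le K.
\]
For some $i\le j$ we have $f_j=g_i+S_{g_i}+\cdots+S_{g_j}$, and all these jobs are served within $[g_i,d_j]$. Hence, $r_j\ge0$. Let $Z_j=f_j-f_{j-1}$ and $\delta_j=f_j-g_j$. The area is $Q=T(T+1)/2-\sum_j(g_j-g_{j-1})(T+1-d_j)$. Substituting $d_j=f_j+r_j-1$ gives
\begin{align}
Q\ge\sum_{j=1}^{K+1}Z_j\Big(\delta_{j-1}+\frac{Z_j}2\Big)+\sum_{j=1}^K(g_j-g_{j-1})r_j-2T. \label{area}
\end{align}

\emph{A pathwise bound.} Let $\mathcal E$ be the event that no job in the frame has size less than $\ell$. By (\ref{conc}), it has probability at least $1-1/\ell$. On $\mathcal E$ we have $K\le\ell$, and the numbers $\alpha_j=\delta_j-\ell$ and $\zeta_j=Z_j-\ell$ are nonnegative for $1\le j\le K$. Also,
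\[
G_j:=\delta_j+Z_j/2=\tfrac32S_{g_j}+\phi(g_j-f_{j-1})\ge G(f_{j-1}).
\]
Let $\eta=\theta-\frac32\ell\in[0,2R]$. For $2\le j\le K$, since $\zeta_j(\zeta_j/2-6R)\ge-18R^2$,
\[
Z_j\Big(\delta_{j-1}+\frac{Z_j}2-\theta\Big)=(\ell+\zeta_j)\Big(\alpha_{j-1}+\frac{\zeta_j}2-\eta\Big)
\ge\ell\Big(\alpha_{j-1}+\frac{\zeta_j}2-\eta\Big)+4R\zeta_j-18R^2.
\]
For $j\in\{1,K+1\}$, the left side is at least $4RZ_j-2\ell^2$. We sum these bounds, using $\sum_jZ_j=T+1$ and $\alpha_j+\zeta_j/2-\eta=G_j-\theta$. With (\ref{area}), we obtain
\begin{align}
Q-\theta T\ge\ell\sum_{j=2}^{K-1}(G_j-\theta)+\sum_{j=1}^K(g_j-g_{j-1})r_j+4R(T-K\ell)-O(\ell R^2+\ell^2). \label{path1}
\end{align}

Call $j\in\{2,\ldots,K-1\}$ \emph{irregular} if $\alpha_j\ge\ell/4$ or $r_j\ge\ell/4$, and let $K'$ be the number of irregular indices. If $\alpha_j\ge\ell/4$, then $G_j\ge G(f_{j-1})+\ell/8$. Otherwise, $g_j-g_{j-1}=Z_j+\alpha_{j-1}-\alpha_j\ge3\ell/4$. In either case, an irregular index contributes a surplus of at least $\ell^2/8$ to (\ref{path1}). As $|G(f)-\theta|\le2R$, it follows that on $\mathcal E$
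\begin{align}
Q-\theta T\ge\ell\sum_{j=1}^K\big(G(f_j)-\theta\big)+\frac{K'\ell^2}8+4R(T-K\ell)-O(\ell R^2+\ell^2). \label{path2}
\end{align}

\emph{Forecasts.} Suppose that a job $s$ receives its $\lceil\ell/2\rceil$th unit of service in slot $\tau$. Let $i$ be the last index with $d_i\le\tau$, or $0$ if there is none, and let $\hat f=\max\{f_i,s\}+S_s$. If $\hat f\ge\tau+2R$, we say that job $s$ issues the \emph{forecast} $\hat f$. This event and $\hat f$ are determined by $S_1,\ldots,S_\tau$, while $G(f)$ depends only on later jobs for every $f\ge\tau+2R$. Therefore,
\[
\Xi=\sum_{\text{forecasts }\hat f}\big(G(\hat f)-\theta\big)
\]
has mean zero.

Suppose that $\mathcal E$ holds, $3\le j\le K-1$, and neither $j-1$ nor $j$ is irregular. Since $f_{j-1}-g_j\le\alpha_j$, the slot $\tau$ for job $g_j$ satisfies
\[
d_{j-1}=f_{j-1}+r_{j-1}-1\le g_j+\frac\ell2-1\le\tau\le d_j-\Big\lfloor\frac\ell2\Big\rfloor\le f_j-\frac\ell4.
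\]
So $g_j$ issues the forecast $f_j$. This covers all but at most $2K'+3$ of the indices $1,\ldots,K$. The jobs other than $g_1,\ldots,g_K$ share at most $T-K\ell$ units of service, and so issue at most $2(T-K\ell)/\ell$ forecasts. Hence,
\[
\ell\,\Big|\sum_{j=1}^K\big(G(f_j)-\theta\big)-\Xi\Big|\le4R\ell(2K'+3)+4R(T-K\ell).
\]
As $8R\le\ell/8$, (\ref{path2}) gives $Q\ge\theta T+\ell\,\Xi-O(\ell R^2+\ell^2)$ on $\mathcal E$.

There are never more than $2\ell$ forecasts, so $\theta T+\ell\,\Xi=O(\ell^3)$ always. Since $Q\ge0$, the complement of $\mathcal E$ costs $O(\ell^2)$ in expectation. Thus, $T\Dsch\ge\E[Q]\ge\theta T-O(\ell R^2+\ell^2)$.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:closed}]
The upper bound follows from Lemmas~\ref{lem:theta} and \ref{lem:ach}. By (\ref{conc}), $N\le\ell+R$, so Theorem~\ref{thm:main} gives $\Delta^*\ge\Dsch-O(\log^2\ell)$. The lower bound now follows from Lemmas~\ref{lem:theta} and \ref{lem:conv}.
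\end{Proof}

\section{Comparison with Highest $k$ Selective Encoding}
In this section, the arrivals are Poisson. We first bound the loss of highest $k$ selective encoding for an arbitrary pmf.

\begin{theorem}\label{thm:factor}
For every pmf and every $\lambda>0$, we have $\Dsel\le\frac52\Delta^*+O(\log^2(\Delta^*+2))$. There are sources with arbitrarily large $\Delta^*$ for which $\Dsel>1.51\,\Delta^*$.
\end{theorem}
\begin{Proof}
Take $k=\min\{2^z,n\}$ and all lengths equal to an integer $z\ge1$. Then (\ref{sel}) gives $\Dsel\le\frac32z+1/\Lambda(z)$. Let $D=\Dsel-\frac32$, which we may assume to be positive. For integers $1\le d<2D/3$, it follows that
\[
\sum_{z=1}^d\Lambda(z)\le\int_0^d\frac{dv}{D-3v/2}=-\frac23\ln\Big(1-\frac{3d}{2D}\Big).
\]
By (\ref{tail}),
\[
\Dsch\ge\int_0^{2D/3}\Big(1-\frac{3v}{2D}\Big)^{2/3}dv-1=\frac25D-1.
\]
Theorem~\ref{thm:main} now gives the first claim.

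For the second claim, let $\lambda=1$ and $p_1=2/(3\ell)$, add $2^\ell$ equiprobable values, and let $\ell\to\infty$. For a given $k$, put $\rho=1-p_1/q_k$, so that $a=\frac32(1-\rho)\ell$. If $\rho\ge1/\ell$, then $\log(k-1)\ge\ell-O(\log\ell)$. By the Kraft and Jensen inequalities, the values $2,\ldots,k$ have mean length at least $\log(k-1)$. Hence, $\E[L]\ge(\rho-o(1))\ell$ and $\E[L^2]\ge(\rho-o(1))\ell^2$, uniformly in $k$. The function $y+\rho/(2y)$ increases for $y\ge1$. With $y_0=(3-\rho)/2\ge1$, the left side of (\ref{sel}) divided by $\ell$ is therefore at least
\[
y_0+\frac{\rho}{2y_0}-o(1)=y_0+\frac3{2y_0}-1-o(1)\ge\sqrt6-1-o(1).
\]

Now consider the scheduler that serves the value $1$ as soon as it arrives, abandoning any other job. Otherwise, whenever it is free, it devotes $\ell+1$ slots to the next job. Suppose the value $1$ last arrived $\tau\ell$ slots ago. The age divided by $\ell$ is at most $\tau$, and for noninteger $\tau$ it tends in probability to $\tau-(\lfloor\tau\rfloor-1)^+$. In the limit, $\tau$ is exponential with mean $3/2$. Thus,
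\[
\limsup_{\ell\to\infty}\frac{\Dsch}{\ell}\le\frac32-\sum_{j\ge2}e^{-2j/3}<0.959.
\]
By Theorem~\ref{thm:main}, the same bound holds for $\Delta^*$, and $(\sqrt6-1)/0.959>1.51$. Finally, $\Delta^*\to\infty$ by the first claim.
\end{Proof}

For long memoryless blocks the loss is much smaller, and it can be found exactly.

\begin{theorem}\label{thm:block}
Let each update be a block of $m$ i.i.d.\ letters from a fixed finite pmf, whose self-information has mean $H$ and variance $V>0$. Let $\lambda$ be fixed, and put
\[
\beta=\sqrt{\frac{mV}{\ln m}},\qquad
z_0=mH-\sqrt{mV\ln m}+\beta\Big(\ln\ln m-\ln\big(\lambda\sqrt{V/2\pi}\big)\Big).
\]
As $m\to\infty$, we have $\Delta^*=\Gamma+O(\log^2m)$ and
\begin{align}
\Delta^*&=\tfrac32\big(z_0-\beta(\gamma+\ln\tfrac92)\big)+o(\beta), \label{blockopt}\\
\Dsel&=\tfrac32\big(z_0-\beta\ln3\big)+o(\beta), \label{blocksel}
\end{align}
where $\gamma$ is Euler's constant. In particular, $\Dsel-\Delta^*\sim\frac32(\gamma+\ln\frac32)\beta$.
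\end{theorem}
\begin{Proof}
Let $X$ be the rank of the block, $\imath=-\log p_X$ and $\sigma=\sqrt{mV}$. We have $\log X\le\imath$, and by counting, $\Pp(\log X\le z,\ \imath>z+5\log m)\le m^{-5}$. The variable $\imath$ is a sum of $m$ bounded i.i.d.\ terms. Cram\'er's theorem \cite[Ch.~VIII]{Petrov} gives $\Pp(\imath\le mH-\sigma x)\sim\bar\Phi(x)$ uniformly for $|x|\le4\sqrt{\ln m}$, where $\bar\Phi$ is the Gaussian tail. A shift of $x$ by $5\log m/\sigma$ changes $\bar\Phi(x)$ by a factor $1+o(1)$. Hence,
\begin{align}
\Pp(\log X\le mH-\sigma x)\sim\bar\Phi(x)\qquad\text{uniformly for }0\le x\le3\sqrt{\ln m}. \label{md}
\end{align}
Take $\ell=\lceil mH-3\sigma\sqrt{\ln m}\rceil$ and $R=\lfloor mH\rfloor-\ell$. Then $\Lambda(\ell)=O(m^{-4})$, $\Lambda(\ell+R)\to\lambda/2$ and $R^2/\ell=O(\log m)$. Theorem~\ref{thm:closed} gives $\Delta^*=\Gamma+O(\log^2m)$.

Next, $\Psi(z)=\lambda\int_0^z\Pp(\log X\le v)dv$ and $\Psi(\ell)=O(m^{-3})$. Integrating (\ref{md}) shows that $\Psi(mH-\sigma x)\sim\lambda\sigma e^{-x^2/2}/(\sqrt{2\pi}x^2)$ when $x\sim\sqrt{\ln m}$. By the choice of $z_0$,
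\begin{align}
\Psi(z_0+\beta y)\to e^y\qquad\text{for every fixed }y. \label{gumbel}
\end{align}
For $y\le0$, the same integration gives $\Psi(z_0+\beta y)=O(e^{y/2}+m^{-3})$. The second term has a vanishing integral over $-z_0/\beta\le y\le0$. For $y\ge1$ and large $m$, the convexity of $\Psi$ and (\ref{gumbel}) at $0$ and $1$ give $\Psi(z_0+\beta y)\ge y$. By dominated convergence,
\[
\frac{\frac23\Gamma-z_0}\beta\to\int_{-\infty}^\infty\Big(\exp\big(-\tfrac92e^y\big)-\mathbf 1\{y<0\}\Big)dy=-\gamma-\ln\tfrac92,
\]
which proves (\ref{blockopt}).

For (\ref{blocksel}), let $z_1$ solve $\Psi(z_1)=1/3$. By (\ref{gumbel}), $z_1=z_0-\beta\ln3+o(\beta)$. For any $k$, the Kraft inequality and $p_i/q_k\le1/i$ for $i\le k$ give $\E[L]\ge\E[\log X\,|\,X\le k]$. Moreover,
\[
\frac32\E[\log X\,|\,X\le k]+\frac a2-\frac32z_1=\frac{3a}2\Big(\frac13-\lambda\sum_{i\le k}p_i(z_1-\log i)\Big)\ge0,
\]
with equality at $k=\lfloor2^{z_1}\rfloor$. So (\ref{sel}) gives $\Dsel\ge\frac32z_1$. For this $k$, use the lengths $\log i+\log(1+\ln n)$, which satisfy the Kraft inequality. By (\ref{md}), $a=O(\beta)$, $\E[L]\ge\ell/2$ for large $m$, and
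\[
{\rm Var}(L)\le\E[(z_1-\log X)^2\,|\,X\le k]\le R^2+z_1^2\,a\Lambda(\ell)=O(m\log m).
\]
Hence, (\ref{sel}) is at most $\frac32z_1+O(\log m)$.
\end{Proof}

By (\ref{sel}), encoding every realization gives an age of at least $\frac32mH$. Theorem~\ref{thm:block} shows that dropping the unlikely blocks saves about $\frac32\sqrt{mV\ln m}$ from this figure, and that no causal code saves asymptotically more. The optimal code of Lemma~\ref{lem:ach}, which also buffers and restarts, gains a further $1.47\sqrt{mV/\ln m}$ or so.

\section{Conclusions}
We characterized the minimum age of an i.i.d.\ source over a noiseless binary channel, among all causal codes, to first order in the age. It equals the minimum age of a queue in which an update costs the logarithm of its rank, and coding can improve on this queue by at most a squared logarithm. Under the concentration condition (\ref{conc}), we evaluated the limit and gave a simple code that approaches it. For memoryless blocks with positive varentropy and a fixed arrival rate, highest $k$ selective encoding is optimal in its two leading terms. For general pmfs, we have not determined whether the square-root term in Theorem~\ref{thm:main} is necessary, nor the best constant in Theorem~\ref{thm:factor}.

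\end{document}
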